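# Price Adjustment in Menu-Based Auctions Is a Two-Player Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A menu-based auction is strategy-proof provided that the bidders' favorite menu elements never over-allocate an item. GemNet (Wang, Jiang, and Parkes, 2024) enforces this after training by changing prices with mixed-integer linear programs. We determine the computational complexity of this price adjustment. When prices may only rise, there is a unique least repair, and it is the value of a two-player game played on the menu. If feasibility is required at finitely many types, the problem reduces to mean-payoff games, so recent algorithms solve it in polynomial time. If feasibility is required on whole cells of types, then for every fixed number of items $m\ge2$ the problem is polynomial-time equivalent to solving simple stochastic games. If prices may also fall, it is NP-hard. The lower bounds hold with two items on a uniform grid of polynomial size. We also give an elementary ascending-price method that produces exactly strategy-proof auctions, for any number of bidders, in time polynomial in the sizes of the grid and the menus.

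## 1 Introduction

Neural networks are now a standard tool for finding high-revenue multi-item auctions (Dütting et al., 2024). The difficulty is to make the learned auction exactly strategy-proof (SP). GemNet (Wang et al., 2024) shows each bidder a menu that depends only on the other bids, and lets her choose from it. What remains is *menu compatibility*: the choices must fit together. The resulting auctions serve as certified lower bounds on optimal revenue (Jiang et al., 2026).

GemNet obtains compatibility by adjusting one menu at a time. It keeps the bundles, and changes the prices as little as possible so that each type on a grid prefers some available element to every unavailable one. This is posed as a mixed-integer linear program (MILP). For two bidders and two items, Wang et al. report an average of 548,866 binary variables and 9,771 seconds per program. Their accelerations bring this down to about a second. However, they rely on the trained menus being nearly compatible, and they carry no worst-case bound.

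Does price adjustment need integer programming? And what does it cost to protect every type, rather than only those on a grid?

The obstacle is that price increases propagate. Raising the price of an element deters a type for which it is unavailable. It may also push a second type, which relied on that element, toward something unavailable to it. These chains branch and run around cycles, and they behave like the plays of a two-player game.

**Our Contributions.** We obtain the following classification.

| Types protected | Price changes | Complexity | Theorems |
|---|---|---|---|
| finitely many points | increases | equivalent to mean-payoff games, hence polynomial | 5, 10(b) |
| cells, fixed $m\ge2$ | increases | equivalent to simple stochastic games, hence quasi-polynomial | 5, 10(a) |
| finitely many points | either sign | NP-hard | 10(c) |
| points or cells, with slack $\eta$ in the safety margin | increases | polynomial in the input size and $1/\eta$ | 6 |

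Wang et al. recommend allowing only increases, because this lets them discard some binary variables. The table shows that this restriction is what separates P from NP-hardness.

Chance appears in the second row although the adjusted menu is chosen deterministically. It arises because different elements can block an unavailable element in different parts of a cell, and the certificate of this is a mixture of those elements.

The main technical work is the lower bound. Two items give a planar picture of the bidder's choices, whereas the graph of a game is arbitrary. We use GemNet's safety margin to link elements whose regions do not touch. The instances have a full uniform grid and a margin proportional to its spacing, as in GemNet. With three items no margin is needed, and with one item a single pass finds the least repair.

We depart from the published MILP in one respect. It also demands a margin between the best and second-best *available* elements. On a full grid, that demand forces every type to make the same choice (Proposition 7). We drop it, and prove that strategy-proofness does not need it (Theorem 8).

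### 1.1 Additional related work

When the outcome of each type is prescribed, implementing prices are shortest-path potentials (Rochet, 1987). Crowell and Tran (2016) describe them through tropical geometry. In price adjustment each type has a *set* of permitted outcomes, and the choice within that set introduces the second player.

We build on the equivalence between mean-payoff games and systems of min-plus inequalities (Möhring et al., 2004; Bezem et al., 2008; Akian et al., 2012). Its stochastic counterpart appears in Akian et al. and in Bodirsky and Mamino (2015). Our contribution is to identify these systems in menu design, and to realize all of them with two items. The ascending method adapts the lifting algorithm of Brim et al. (2011), and is in the spirit of the auction of Demange et al. (1986).

Recent preprints solve mean-payoff games in polynomial time (Lu et al., 2026; explicit bounds are in arXiv:2612.09645). Another solves turn-based stochastic mean-payoff games, which include simple stochastic games, in time $2^{O(\log^2 L)}$ on inputs of length $L$ (OpenAI, 2026). We use these results only to convert our reductions into running times.

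## 2 Preliminaries

**Menu-Based Auctions.** There are $n$ bidders and $m$ items, and types lie in $[0,1]^m$. A menu has elements $k=0,\dots,K$, each with a bundle $\alpha_k\in[0,1]^m$ and a price $\beta_k\ge0$. Element $0$ is the null element, with $\alpha_0=0$ and $\beta_0=0$. Type $v$ has utility $u_k(v)=\alpha_k\cdot v-\beta_k$. This covers additive bidders and, when $\|\alpha_k\|_1\le1$, unit-demand bidders.

Suppose that each bidder's menu is independent of her own bid, that she receives an optimal element, and that the chosen bundles always sum to at most $\mathbf 1$. Then the auction is SP and individually rational (Hammond, 1979).

**Price Adjustment.** Fix one bidder and the other bids. As her type varies, the others' menus vary, and so does the *residual supply* $r$ that their choices leave for her.

A *test* is a pair $(C,A)$. Here $C\subseteq[0,1]^m$ is a nonempty polytope given by inequalities, and $A\ni0$ is the set of *available* elements. The test is *induced by $r$* if $A=\{k:\alpha_k\le r\}$. It is a *point test* if $C$ is a single point. An instance consists of a menu, tests $(C_\ell,A_\ell)$, and a safety margin $s\ge0$, all rational.

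**Definition 1 [Adjustment and repair].** A vector $x$ of price changes with $x_0=0$ is an *adjustment* if, for all $\ell$, all $v\in C_\ell$ and all $k\notin A_\ell$,
$$\max_{j\in A_\ell}\big(u_j(v)-x_j\big)\ \ge\ u_k(v)-x_k+s. \tag{1}$$
A *repair* is a nonnegative adjustment.

The objective is to minimize $\sum_k|x_k|$. With point tests, (1) is Constraint Set 2 of Wang et al., with their variable $U_{(\ell)}$ equal to the best available utility. General polytopes let us protect every type in a cell. When $s=0$, ties are broken toward available elements.

**Games.** A *min-system* is a finite list of inequalities $z_g\ge\min_{h\in J}(z_h+c_h)$ with integer constants.

A *simple stochastic game* is played on a directed graph with two sinks, $0$ and $1$. Every other vertex has two successors and belongs to Max, to Min, or to a fair coin. The value of a vertex is the probability of reaching sink $1$ when Max maximizes it and Min minimizes it (Condon, 1992).

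**Theorem 2 [Known facts about games].**

(a) Deciding whether a min-system has a real solution is polynomial-time equivalent to solving mean-payoff games (Möhring et al., 2004; Akian et al., 2012, Corollary 3.4).

(b) The value vector of a simple stochastic game is the least nonnegative $z$ such that $z_1\ge1$ and each non-sink $z_g$ is at least the maximum, minimum or average of its successors, according to its owner (see Chatterjee and Henzinger, 2008).

(c) Computing the values of a discounted turn-based stochastic game, with rewards, probabilities and discount factor in binary, reduces in polynomial time to solving simple stochastic games (Andersson and Miltersen, 2009).

## 3 The Least Repair and How to Compute It

### 3.1 The Repair Game

For $k\notin A_\ell$, define
$$T_{k\ell}(x)=s+\max_{v\in C_\ell}\ \min_{j\in A_\ell}\big(u_k(v)-u_j(v)+x_j\big).$$
Let $F_k(x)$ be the maximum of $0$ and these numbers over $\ell$. In particular, $F_0=0$. Rearranging (1) shows that a vector $x$ with $x_0=0$ is a repair exactly when $x\ge F(x)$. Put $H=m+s$.

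**Theorem 3 [Least repair].** There is a repair $x^*\le H\mathbf 1$ that is coordinatewise at most every repair. It satisfies $x^*=F(x^*)=\lim_t F^t(0)$.

*Proof.* The map $F$ is monotone, and it is nonexpansive in the sup norm. Taking $j=0$ shows that $0\le F\le H$. Hence $F^t(0)$ increases to a fixed point. If $x$ is a repair, induction gives $F^t(0)\le x$ for all $t$. ∎

So $x^*$ is the unique optimal repair. It also gives every type its highest utility among all repairs.

**Lemma 4 [Finitely many mixtures].** For each $k\notin A_\ell$ there is a finite set $\Lambda_{k\ell}$ of pairs $(c,\lambda)$, where $\lambda$ is a distribution on $A_\ell$, such that
$$T_{k\ell}(x)=\min_{(c,\lambda)\in\Lambda_{k\ell}}(c+\lambda\cdot x).$$
For fixed $m$, this set can be listed in polynomial time. For a point test, and any $m$, it consists of one point mass for each $j\in A_\ell$.

*Proof.* The claim about point tests is immediate. Otherwise write $C_\ell=\{v:Gv\le d\}$. Then $T_{k\ell}(x)$ is the maximum of $t$ subject to $Gv\le d$ and
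$$t+(\alpha_j-\alpha_k)\cdot v\le s+\beta_j-\beta_k+x_j\qquad(j\in A_\ell).$$
The dual program minimizes $\sum_j\lambda_j(s+\beta_j-\beta_k+x_j)+d\cdot y$ over $\lambda,y\ge0$, subject to
$$\sum_j\lambda_j=1,\qquad \sum_j\lambda_j(\alpha_j-\alpha_k)+G^{\mathsf T}y=0.$$
This region does not depend on $x$, and the minimum is attained at a vertex. Each vertex has at most $m+1$ nonzero coordinates, so for fixed $m$ the vertices can be enumerated in polynomial time. ∎

Thus $F$ describes one round of a game. A token sits on a menu element $k$. Max either stops, or names a test $\ell$ in which $k$ is unavailable. Min then picks $(c,\lambda)\in\Lambda_{k\ell}$ and pays $c$, and the token moves to an element drawn from $\lambda$. The least price increase $x^*_k$ is the limit of the finite-horizon values of this game from $k$.

### 3.2 Exact Algorithms

**Theorem 5 [Reductions to games].** The least repair can be computed exactly in polynomial time in each of the following cases:

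(a) with point tests and any $m$, given an oracle for mean-payoff games;

(b) with arbitrary tests and fixed $m$, given an oracle for simple stochastic games;

(c) with $m=1$ and tests induced by residual supplies, with no oracle.

*Proof.* (I) *Point tests.* Multiply all numbers $s+u_k(v)-u_j(v)$ by a common denominator $Q$. Then $F$ preserves integer vectors, so $x^*$ becomes an integer vector with entries in $[0,QH]$.

Treat $x_0$ as a variable. Consider the inequalities $x_k\ge T_{k\ell}(x)$ and $x_k\ge x_0$, together with $x_0\ge x_i-t$ for one element $i$ and an integer $t$. They form a min-system. Adding a constant to all variables preserves solutions, so the system is solvable exactly when some repair has $x_i\le t$. This holds exactly when $x^*_i\le t$. Binary search and Theorem 2(a) prove (a).

(II) *Arbitrary tests.* For $0<\gamma<1$, the map $x\mapsto F(\gamma x)$ is a contraction. Its fixed point $x^\gamma$ is the value of the repair game discounted by $\gamma$ per round. To put this game in standard form, take $\gamma$ to be the square of a rational, discount each move by $\sqrt\gamma$, and divide the payments by $\sqrt\gamma$. By Lemma 4 and Theorem 2(c), we can compute $x^\gamma$.

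Since $F(\gamma x)\le F(x)$ for $x\ge0$, iterating from $0$ gives $0\le x^\gamma\le x^*$. It remains to round $x^\gamma$ to $x^*$.

A *selection* $\pi$ picks one pair $(c,\lambda)$ from each $\Lambda_{k\ell}$. It defines the polyhedron
$$P_\pi=\{(x,t)\ge0:\ x_0=0,\ \ x_k+t\ge c+\lambda\cdot x\text{ for every selected pair}\}.$$
Every point of $P_\pi$ with $t=0$ is a repair. By Cramer's rule, we can compute an integer $D$ of polynomial bit length such that each vertex of each $P_\pi$ has a common denominator of at most $D$.

If $\pi$ attains the minima in Lemma 4 at $x^*$, then $(x^*,0)$ is the least point of $P_\pi$, and hence a vertex. So $\|x^*\|_1$ has denominator at most $D$.

Choose $\gamma$ so that $\zeta=(1-\gamma)H\le1/(4D^3K(H+1))$. Now let $\pi$ attain the minima at $x^\gamma$. We have
$$x^\gamma_k\ge T_{k\ell}(\gamma x^\gamma)\ge T_{k\ell}(x^\gamma)-\zeta,$$
so $(x^\gamma,\zeta)\in P_\pi$. Write this point as a convex combination of vertices plus a recession direction, which is nonnegative. A vertex with $t>0$ has $t\ge1/D$, so such vertices have total weight at most $D\zeta\le1/2$. Therefore some vertex $(y,0)$ satisfies
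$$\|y\|_1\le\frac{\|x^\gamma\|_1}{1-D\zeta}\le\|x^*\|_1+2D\zeta KH<\|x^*\|_1+D^{-2}.$$
As $y$ is a repair, $y\ge x^*$. Both norms have denominator at most $D$, so they are equal and $y=x^*$. Minimizing $\|x\|_1$ over $P_\pi\cap\{t=0\}$ is a linear program, and it returns $x^*$.

(III) *One item.* If $j$ is available and $k$ is not, then $\alpha_j<\alpha_k$. So $F_k$ depends only on elements with smaller bundles. Evaluate $x^*_k=F_k(x^*)$ in increasing order of $\alpha_k$. ∎

With the algorithms cited in Section 1.1, case (a) takes polynomial time and case (b) takes quasi-polynomial time.

### 3.3 Ascending Prices

A designer who can tolerate a slightly larger margin needs no game solver. Fix $\eta>0$ and start from $x=0$. While some element has $F_k(x)>x_k$, set
$$x_k\leftarrow\eta\,\lceil F_k(x)/\eta\rceil .$$
Write $F^{(s)}$ and $x^*(s)$ to show the dependence on the margin.

**Theorem 6 [Ascending method].** For any $m$ and any tests, the method stops after at most $K(H/\eta+1)$ updates. Its output is a repair with margin $s$, and
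$$x^*(s)\le x\le x^*(s+\eta).$$

*Proof.* Suppose that $x\le x^*(s+\eta)$ and that coordinate $k$ is updated. Then $F^{(s)}_k(x)>0$, so the new value is at most
$$F^{(s)}_k(x)+\eta=F_k^{(s+\eta)}(x)\le x^*_k(s+\eta).$$
The upper bound therefore holds throughout. Each update raises a coordinate by at least $\eta$, and no coordinate exceeds $H+\eta$. At termination $x\ge F^{(s)}(x)$. ∎

Each $T_{k\ell}(x)$ is a linear program. With $L$ point tests and tabulated utilities, evaluating $F$ takes only $O(KL)$ operations.

### 3.4 Discussion

**The margin can matter.** Offer item 1 at price $1/2$ and item 2 at price $1/2+\nu$, where $\nu>0$ is small. Make only item 1 available on $\{v_1\ge v_2\}$, and only item 2 on $\{v_2\ge v_1\}$. With $s=0$, the least repair raises the first price by $\nu$.

With any $s>0$, the two tests at $(1,1)$ force both prices above $1$, and nothing is sold. The ascending method with $s=0$ and $\eta>\nu$ can never equalize the prices, so it also drives both to at least $1$. Theorem 6 therefore does not replace Theorem 5.

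**The second margin.** The MILP displayed by Wang et al. requires the chosen element to beat *all* others by a margin $s_m\ge\epsilon$, where $\epsilon$ is the grid spacing.

**Proposition 7 [Separating all elements].** Consider a uniform grid of spacing $\epsilon$ that has a point in $[0,\epsilon]^m$. Suppose that at each grid point one element beats all others by more than $\epsilon/2$. Then the same element wins at every grid point, and its price is at most $m\epsilon$.

*Proof.* Suppose that two neighbors along axis $j$ have winners $k\ne k'$. Adding their two inequalities gives $\epsilon|\alpha_{kj}-\alpha_{k'j}|>\epsilon$, which is impossible. The grid is connected, so there is a single winner. It is at least as good as the null element at a point of $[0,\epsilon]^m$. ∎

This concerns the program as displayed. The implementation of Wang et al. uses adaptive grids and keep-choice constraints that carry no margin, and we make no claim about its reported revenues.

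## 4 Exact Strategy-Proofness

We now show that repairs suffice for the whole transformation. Let the bundle and price networks be $L_a$- and $L_p$-Lipschitz in the sup norm. Assign each type $v_i$ a grid point $[v_i]$ within distance $\epsilon/2$. As in GemNet, bidder $i$ faces the network's menu at $v_{-i}$, with the price changes stored for $[v_{-i}]$. Put
$$\tau=\tfrac\epsilon2(m+mL_a+L_p).$$

The *inflated bundle* of a non-null element is $\min(\mathbf 1,\alpha+\frac\epsilon2L_a\mathbf 1)$. The inflated bundle of the null element is $0$. At a grid profile $g$, consider the elements within $2\tau$ of bidder $j$'s best under her current prices. Her *claim* $a_j(g)$ is the coordinatewise maximum of their inflated bundles.

Process the bidders in the order $i=1,\dots,n$. For each $g_{-i}$, place a point test at every $g_i$. An element is available in this test if its inflated bundle is at most $(\mathbf 1-\sum_{j\ne i}a_j(g))^+$. Store any repair with margin $3\tau$.

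**Theorem 8 [Exact strategy-proofness].** The resulting menus are compatible at every profile, however ties are broken. Hence the auction is SP and individually rational. With $L$ grid points per bidder, the ascending method with $\eta=\tau$ repairs each menu in $O(K^2L/\epsilon)$ operations, once its tests and utilities are tabulated.

*Proof.* (I) After bidder $i$ is processed, every element within $2\tau$ of her best is available. The claims of bidders $j<i$ are already final at this point, so
$$a_i(g)\le\Big(\mathbf 1-\sum_{j<i}a_j(g)\Big)^+.$$
By induction, the final claims sum to at most $\mathbf 1$.

(II) Let $g=[v]$. The same stored price changes apply at $v$ and at $g$. Between these two profiles, each utility changes by at most $m\epsilon/2$ through the bidder's own type. It changes by at most $mL_a\epsilon/2$ through the bundle and $L_p\epsilon/2$ through the price. The total is $\tau$.

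An element that is optimal at $v$ is thus within $2\tau$ of the best at $g$. Its bundle at $v$ is at most its inflated bundle at $g$, and so at most $a_i(g)$. By (I), the choices are compatible.

(III) Bidder $i$'s menu depends only on $v_{-i}$ and contains the null element, so the auction is SP and individually rational. Finally, $H/\eta=m/\tau+3\le2/\epsilon+3$, and Theorem 6 gives the running time. ∎

## 5 Matching Lower Bounds

### 5.1 Setup

A *grid instance* has a test on every point, or on every cube, of the uniform grid of spacing $\epsilon$ in $[0,1]^m$. All tests are induced by residual supplies and are listed explicitly. Any such table of residual supplies $r$ can be produced by one rival, who is offered the bundle $\mathbf 1-r$ for free.

A *rule system* has variables $z_1,\dots,z_d$ and $R$ rules. Each rule has one of the forms
$$z_g\ge\min(z_h,z_{h'})+c\qquad\text{or}\qquad z_g\ge\tfrac12(z_h+z_{h'}).$$
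We allow $h=h'$, and we set $c=0$ for an average rule. Rule $\rho$ has two *ports*, $a=2\rho-1$ and $b=2\rho$, whose *sources* are $h$ and $h'$. The *expansion* of the system replaces each rule by
$$y_a\ge z_h+c,\qquad y_b\ge z_{h'}+c,$$
together with
$$z_g\ge\min(y_a,y_b)\quad\text{(min rule)},\qquad\text{or}\qquad z_g\ge q_\rho\ge\tfrac12(y_a+y_b)\quad\text{(average rule)}.$$
A nonnegative $z$ satisfies the rules exactly when it extends to a nonnegative solution of the expansion. One extension takes $y_a=(z_h+c)^+$, $y_b=(z_{h'}+c)^+$ and $q_\rho=(y_a+y_b)/2$.

### 5.2 Embedding a Game in a Two-Item Menu

**Lemma 9 [Embedding].** Fix an integer $\sigma\ge1$. For all $d$ and $R$ there are $\epsilon,\theta,\omega>0$, with reciprocals polynomial in $d+R$, for which the following holds.

Every rule system with constants in $[-\theta,\theta]$ yields a two-item grid instance with square tests and margin $\sigma\epsilon$. Its non-null elements are indexed by the variables of the expansion. Whenever $\|x\|_\infty\le\theta$, the vector $\omega x$ is an adjustment if and only if $x$ solves the expansion.

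If there are no average rules, the same holds with point tests. Both statements also hold with three items and margin $0$. All bundles satisfy $\|\alpha_k\|_1\le1$.

*Proof.* We treat two items here, and three items in Appendix A. Let $N=\max(d,2R,2)$ and set
$$S=4N^2,\quad\delta=\frac1{4N},\quad\kappa=\frac1{40N^4},\quad W=200N^6,\quad\epsilon_0=\frac1{80\sigma N},\quad\theta=\frac{\epsilon_0}{4W}.$$
Until step (V), types $w$ range over $[-W,0]^2$, the margin is $S$, the grid spacing is $\epsilon_0$, and the null element has utility $-3N$. The bundle of an element is the gradient of its utility.

(I) *The menu.* For $1\le t\le N$, let $\varphi_t(w)=w/t-t$. We use three facts.

- (F1) $\varphi_t(-h^2)=-2h-(t-h)^2/t$. So $t=h$ is best, by at least $1/N$.
- (F2) For $b=a+1$, $\varphi_t(-ab)=-(a+b)-(t-a)(t-b)/t$. So $a$ and $b$ tie, and they lead the rest by at least $2/N$.
- (F3) If $w\le-3N^2$, then $\varphi_t(w)\le-3N-1$. Also $\varphi_{t+1}(w)\ge\varphi_t(w)+2$ for $t<N$.

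Let $\delta_\rho=\delta$ for an average rule and $\delta_\rho=0$ for a min rule. For a port $a$ with source $h$, and for a rule $\rho$ with left side $z_g$ and ports $a,b$, put
$$\psi_a=-a(S+2h-a),\qquad\xi_\rho=-g(S+a+b-\delta_\rho-g).$$
Both numbers lie in $[-5N^3,-3N^2]$. The elements for the variables $z_g$, $y_a$ and $q_\rho$ have utilities
$$X_g=\varphi_g(w_1),\qquad Y_a=\varphi_a(w_2),\qquad Z_\rho=\tfrac12(Y_a+Y_b)+\delta+\kappa(w_1-\xi_\rho).$$
When $w_1\in[-5N^3,0]$, the *bonus* $\delta+\kappa(w_1-\xi_\rho)$ is at most $3/(8N)$.

(II) *The anchors.* Each inequality of the expansion gets an anchor type, a residual supply, one *subject*, and one or two *objects*. The symbol $\infty$ means that the item is fully available.

| Inequality for | Anchor | Residual supply | Subject | Objects |
|---|---|---|---|---|
| port $a$ | $(-h^2,\ \psi_a)$ | $(\infty,\ 1/(a+\frac14))$ | $Y_a$ | $X_h$ |
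| rule $\rho$ | $(\xi_\rho,\ -ab)$ | $(1/(g+\frac14),\ \infty)$ | $X_g$ | $Y_a,Y_b$ (min rule) or $Z_\rho$ (average rule) |
| average $q_\rho$ | $(\xi_\rho-(S+\delta)/\kappa,\ -ab)$ | $(0,\ \infty)$ | $Z_\rho$ | $Y_a,Y_b$ |

The anchors are grid points in $[-W+1,-1]^2$, at sup distance at least $1$ from each other. We claim that at each anchor:

1. each object exceeds the subject by exactly $S$;
2. the subject is unavailable, and leads all other unavailable elements by at least $1/(8N)$;
3. the objects are available, and lead all other available elements by at least $1/(8N)$.

*Port anchor.* Here $X_h=-2h$ and $Y_a=-2h-S$. Since $\frac12(\frac1a+\frac1{a+1})<1/(a+\frac14)$, the unavailable elements are the $Y_t$ with $t\le a$ and the $Z$'s whose ports are both at most $a$. By (F3), the other unavailable $Y_t$ are at most $Y_a-2$. The unavailable $Z$'s are at most $Y_a-1+3/(8N)$. By (F1), $X_h\ge-2N$ leads the other $X_t$ by $1/N$. By (F3), all remaining available elements have utility at most $-3N$.

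*Rule anchor.* Here $Y_a=Y_b=-(a+b)>-2N$ and $X_g=-(a+b)+\delta_\rho-S$. For an average rule, $Z_\rho=-(a+b)+\delta$. The unavailable elements are the $X_t$ with $t\le g$. By (F3), $X_g$ leads them by $2$, and the available $X_t$ are below $-3N$. By (F2), every other $Y$ or $Z$ is at most $-(a+b)-2/N+3/(8N)$.

*Average anchor.* Here $Y_a=Y_b=-(a+b)$ and $Z_\rho=-(a+b)-S$. The available elements are the $Y$'s and the null element, so (F2) gives claim 3. Any other $Z_{\rho'}$ is at most
$$Z_\rho-2/N+\kappa|\xi_\rho-\xi_{\rho'}|\le Z_\rho-1/N.$$
Every $X_t$ is at most $w_1/N\le-160N^5$.

(III) *The constants.* For each port $p\in\{a,b\}$ of a min rule, add to $Y_p$ the affine function
$$c\,\frac{w_2+ab}{\psi_p+ab}.$$
It vanishes at the rule anchor and equals $c$ at the port's own anchor. Its denominator has absolute value at least $1$. So it changes the utility by at most $\theta W$ and the bundle by at most $\theta$. No availability changes, because each $1/t$ is at least $1/(8N^2)$ away from the item-2 thresholds.

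(IV) *The tests.* Consider a type within distance $\epsilon_0$ of an anchor, and price changes with $\|x\|_\infty\le\theta$. Each adjusted utility differs from its value in (II) by at most
$$2\epsilon_0+\theta W+\theta\le1/(32N).$$
So the subject is still the best unavailable element, and the best available element is still an object. Condition (1) therefore says only that the best object beats the subject by $S$.

At a port anchor, this reads $y_a\ge z_h+c$. At a rule anchor, it reads $z_g\ge\min(y_a,y_b)$ or $z_g\ge q_\rho$. For point tests, place the listed supplies at the anchors and full supply everywhere else. This proves the equivalence when there are no average rules.

For square tests, give the listed supplies to the following squares, and full supply to all others.

- For a port, use the square whose upper left corner is the anchor. The difference $Y_a-X_h$ decreases in $w_1$ and increases in $w_2$, so the anchor is the worst point of the square.
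- For a rule, use the square whose lower right corner is the anchor. The difference between $X_g$ and each object increases in $w_1$ and decreases in $w_2$, so the anchor is again the worst point.
- For an average, use both squares that have the anchor as a right-hand corner.

In the last case, $Z_\rho-Y_a$ and $Z_\rho-Y_b$ increase in $w_1$, so only the right edges matter. On those edges $Z_\rho+S=(Y_a+Y_b)/2$. Condition (1) becomes
$$\max(Y_a-y_a,\ Y_b-y_b)\ \ge\ \tfrac12(Y_a+Y_b)-q_\rho\qquad\text{whenever }|w_2+ab|\le\epsilon_0.$$
The left side is at least the mean of its two arguments. Equality holds at $w_2=-ab+ab(y_a-y_b)$, which lies in the interval because $2\theta N^2\le\epsilon_0$. So the condition is exactly $q_\rho\ge(y_a+y_b)/2$.

(V) *Rescaling.* Put $v=\mathbf 1+w/W$, $\mu=\sigma\epsilon_0/S$ and $\omega=\mu/W$. Replace each utility $U$ by $\omega(U+3N)$.

Bundles and finite residual supplies are multiplied by $\mu$, and $\infty$ becomes $1$. The bundles are nonnegative and have norm at most $2\mu\le1$. Prices are nonnegative, because every utility is at most $-3N$ at $w=-W\mathbf 1$. The grid spacing is $\epsilon=\epsilon_0/W$, and the margin is $\omega S=\sigma\epsilon$. ∎

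### 5.3 Consequences

**Theorem 10 [Lower bounds].** Fix an integer $\sigma\ge1$. The following hold for grid instances with two items and margin $\sigma\epsilon$, and for grid instances with three items and margin $0$. They hold for both additive and unit-demand bidders.

(a) Every simple stochastic game has an instance with square (or cube) tests whose least repair contains the game's value vector, multiplied by $\omega\theta$.

(b) Every min-system has an instance with point tests such that the system is solvable if and only if $x^*\le\omega\theta\mathbf 1$.

(c) With point tests, minimizing $\sum_k|x_k|$ over all adjustments is NP-hard.

Every number in these instances is given by a fixed arithmetic formula. The reductions therefore run in logarithmic space, so (b) keeps its content even though mean-payoff games are in P. Adding unused items extends the theorem to any larger fixed $m$.

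*Proof.* (I) *Stochastic games.* Use one variable for each vertex. A Min vertex gives a min rule with $c=0$, and a coin vertex gives an average rule. A Max vertex gives one rule $z_g\ge\min(z_h,z_h)$ for each successor $h$. Sink $0$ has no rule, and sink $1$ has the rule $z_1\ge\min(z_0,z_0)+\theta$.

By Theorem 2(b), the least nonnegative solution is $\theta$ times the value vector. Its extension $\hat x$ from Section 5.1 is the least nonnegative solution of the expansion, and it lies in $[0,\theta]$ coordinatewise. By Lemma 9, $\omega\hat x$ is a repair, so $x^*\le\omega\hat x$. Lemma 9 then applies to $x^*/\omega$ and shows that it solves the expansion. Hence $x^*=\omega\hat x$.

(II) *Min-systems.* Use fresh variables to write each inequality as a tree of binary min rules. Scale the constants so that $(d+1)\max|c|\le\theta$.

Suppose that the rules have a real solution. Keep, in each rule, an argument that attains the minimum at that solution. This leaves a system of difference constraints with no positive cycle. Longest-path weights give a nonnegative solution bounded by $d\max|c|$. Its extension is bounded by $\theta$, so $x^*\le\omega\theta\mathbf 1$. Conversely, if $x^*\le\omega\theta\mathbf 1$, then $x^*/\omega$ solves the expansion by Lemma 9.

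(III) *Signed changes.* We reduce from Vertex Cover on a graph $(V,E)$. Take a variable $z_u$ for each vertex, and let $c=\theta/(4|E|+|V|)$. Add the following rules.

- For each edge $uu'$, add two rules $z_g\ge\min(z_u,z_{u'})+c$, each with a fresh $g$.
- For each vertex $u$, add $\deg(u)$ rules $z_u\ge\min(z_o,z_o)$, each with a fresh $o$.

Write $z_u=-cf_u$, and minimize the sum of the absolute values of the remaining variables of the expansion. An edge rule costs
$$c\big[(1-f_u)^++(1-f_{u'})^++(1-\max(f_u,f_{u'}))^+\big].$$
A vertex rule costs $2cf_u^+$, since one port and $z_o$ must fall with $z_u$. The variable $z_u$ itself costs $c|f_u|$.

Clipping $f$ to $[0,1]^V$ does not increase any of these costs. On that cube, the total is
$$c\Big[4|E|+\sum_uf_u+2\sum_{uu'\in E}\big(1-\max(f_u,f_{u'})\big)\Big].$$
This function is concave, so it is minimized at a $0/1$ vector. Its minimum is $c(4|E|+k^*)\le\theta$, where $k^*$ is the size of a smallest vertex cover. Lemma 9 applies to every $x$ with $\|x\|_1\le\theta$. The optimal adjustment therefore costs exactly $\omega c(4|E|+k^*)$. ∎

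## 6 Closing Remarks

Repairing a menu by raising prices does not require integer programming. On a grid it amounts to a mean-payoff game, and on cells of types it amounts to a simple stochastic game, already with two items. Allowing prices to fall makes the problem NP-hard.

We have not settled two items with margin exactly zero, or exact repair on cells when $m$ is part of the input. Our guarantees concern feasibility, running time and the size of the price changes. We prove no revenue guarantee and report no experiments. The example in Section 3.4 shows that even a least repair can lose all revenue. A natural next step is to train menus against the repair game, so that the increases it forces are small.

## References

- M. Akian, S. Gaubert, and A. Guterman. 2012. Tropical polyhedra are equivalent to mean payoff games. *International Journal of Algebra and Computation* 22. arXiv:0912.2462.
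- D. Andersson and P. B. Miltersen. 2009. The complexity of solving stochastic games on graphs. *ISAAC*.
- M. Bezem, R. Nieuwenhuis, and E. Rodríguez-Carbonell. 2008. The max-atom problem and its relevance. *LPAR*.
- M. Bodirsky and M. Mamino. 2015. Tropically convex constraint satisfaction. arXiv:1506.04184.
- L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, and J.-F. Raskin. 2011. Faster algorithms for mean-payoff games. *Formal Methods in System Design* 38.
- K. Chatterjee and T. A. Henzinger. 2008. Value iteration. In *25 Years of Model Checking*.
- A. Condon. 1992. The complexity of stochastic games. *Information and Computation* 96.
- R. A. Crowell and N. M. Tran. 2016. Tropical geometry and mechanism design. arXiv:1606.04880.
- G. Demange, D. Gale, and M. Sotomayor. 1986. Multi-item auctions. *Journal of Political Economy* 94.
- P. Dütting, Z. Feng, H. Narasimhan, D. C. Parkes, and S. S. Ravindranath. 2024. Optimal auctions through deep learning: Advances in differentiable economics. *Journal of the ACM* 71.
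- *Explicit strongly polynomial bounds for mean-payoff and parity games.* 2026. arXiv:2612.09645.
- P. J. Hammond. 1979. Straightforward individual incentive compatibility in large economies. *Review of Economic Studies* 46.
- Y. Jiang, D. C. Parkes, and T. Wang. 2026. Duality for optimal multi-item, multi-bidder auction design: Revenue certificates through deep learning. arXiv:2606.10112.
- T. Lu, H. Xiao, and Q. Fang. 2026. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463.
- R. H. Möhring, M. Skutella, and F. Stork. 2004. Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing* 33.
- OpenAI. 2026. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math.
- J.-C. Rochet. 1987. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16.
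- T. Wang, Y. Jiang, and D. C. Parkes. 2024. GemNet: Menu-based, strategy-proof multi-bidder auctions through deep learning. *ACM EC*. arXiv:2406.07428.

## Appendix A: Three Items and No Margin

We complete the proof of Lemma 9. The $X$ and $Y$ bundles now lie on two skew lines, as in the folklore example of a three-dimensional Voronoi diagram of quadratic size.

Keep the constants $\delta,\kappa,W,\epsilon_0,\theta,\mu$ and the null utility $-3N$. Work on $[-W,0]^3$ with margin $0$. Put $\psi_a=-a^2$ and $\xi_\rho=2g-(a+b)+\delta_\rho-3N$, and define
$$X_g=\varphi_g(w_1)+w_3+3N,\qquad Y_a=\varphi_a(w_2),\qquad Z_\rho=\tfrac12(Y_a+Y_b)+\delta+\kappa(w_3-\xi_\rho).$$
Subjects and objects are as before. The anchors and supplies are as follows.

| Inequality for | Anchor | Residual supply | Unavailable elements |
|---|---|---|---|
| port $a$ | $(-h^2,\ -a^2,\ 2h-2a-3N)$ | $(\infty,0,\infty)$ | all $Y$ and $Z$ |
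| rule $\rho$ | $(-g^2,\ -ab,\ \xi_\rho)$ | $(0,\infty,\infty)$ | all $X$ |
| average $q_\rho$ | $(-1,\ -ab,\ \xi_\rho-\delta/\kappa)$ | $(\infty,\infty,0)$ | all $X$ and $Z$ |

These anchors are grid points in $[-W+1,-1]^3$, at sup distance at least $1$ from each other. In the first two rows $w_3\in[-5N,-N]$, so every bonus is at most $3/(8N)$. We check the three claims of step (II), with $0$ in place of $S$.

*Port anchor.* We have $Y_a=X_h=-2a\ge-2N$. By (F1), every other $X$ or $Y$ is lower by at least $1/N$. Each $Z$ averages two distinct $Y$'s, so it is at most $-2a-1/(2N)+3/(8N)$.

*Rule anchor.* We have $X_g=-(a+b)+\delta_\rho$, which equals the utility of each object. Fact (F1) separates $X_g$ from the other $X$'s. Fact (F2) separates the objects from the other available elements, as before.

*Average anchor.* We have $Z_\rho=Y_a=Y_b=-(a+b)$. By (F2), every other $Y$ or $Z$ is lower by at least $1/N$. Every $X_t$ is at most $2N-10N^3$.

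Step (III) applies because $|\psi_p+ab|\ge1$ and all supply thresholds are $0$ or $\infty$.

In step (IV), use cubes that project to the same choice of squares in the first two coordinates. Put the anchor on the bottom face, in coordinate $3$, for a port. Put it on the top face for a rule or an average. For a port or a rule, the anchor then maximizes the difference between the subject and each object. For an average, these differences do not depend on $w_1$ and increase in $w_3$. On the top faces $Z_\rho=(Y_a+Y_b)/2$, so the same argument gives $q_\rho\ge(y_a+y_b)/2$.

Step (V) is unchanged, except that the margin is $0$. ∎
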